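# Convex Set Operators and Quadratic Integer Minimization over Algebraic Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Del Pia, Hildebrand, Weismantel and Zemmer minimize cubic and homogeneous polynomials in the plane by means of two tests. For a rational polyhedron $P$ and a convex semi-algebraic set $C$, they decide whether $P\cap C$ contains an integer point and whether $P\setminus C$ does. We let $P$ be possibly unbounded, with coefficients in a fixed real number field $K$. The first test is known to remain polynomial in fixed dimension. We prove that the second is decidable if and only if $[K:\mathbb Q]\le 2$. The same threshold holds for deciding whether a quadratic polynomial with integer coefficients is at most a given value at some integer point of $P$. For every $K$ of degree at least three, both problems are undecidable in a fixed dimension depending on $K$.

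## 1. Algebraic IP

Fix a number field $K\subset\mathbb R$. We study

$$\min\{f(x):x\in P\cap\mathbb Z^n\},\qquad P=\{x\in\mathbb R^n:Ax\le b\},\tag{1}$$

with the entries of $A$ and $b$ in $K$. We call $P$ a *$K$-polyhedron*. It may be unbounded. Elements of $K$ are encoded by their rational coordinates in a fixed basis.

Such polyhedra arise in the method of Del Pia, Hildebrand, Weismantel and Zemmer [5]. They split the plane into regions on which a homogeneous polynomial is quasi-convex or quasi-concave. Each region is handled by one half of their *convex set operator*, which tests $P\cap C$ or $P\setminus C$ for integer points. The dividing lines have algebraic slopes, and in a bounded problem they can be replaced by rational approximations.

In an unbounded problem they cannot. The Pell example in [5], based on Lagarias [14], contains the instance

$$\min\{x^2-5^{2j+1}y^2:\ y\ge1,\ x\ge 5^j\sqrt5\,y,\ (x,y)\in\mathbb Z^2\}.$$

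Its objective is quadratic and is a product of nonnegative linear forms. Every optimal solution has $\Omega(5^j)$ bits.

We ask whether the operator can be applied to exact algebraic regions at all, with any running time and any representation of solutions. There are two decision problems.

- **Diff($K$).** Given a $K$-polyhedron $P$ and a convex semi-algebraic set $C$, decide whether $(P\setminus C)\cap\mathbb Z^n\neq\emptyset$.
- **Quad($K$).** Given a $K$-polyhedron $P$, a polynomial $f\in\mathbb Z[x]$ of degree at most two and $\omega\in\mathbb Q$, decide whether $f(x)\le\omega$ for some $x\in P\cap\mathbb Z^n$.

The set $C$ is given by a Boolean combination of polynomial inequalities over $\mathbb Z$, and its convexity is promised. Real algebraic coefficients give the same class of sets. Taking $C=\{x\in P:f(x)>\omega\}$ shows that Diff($K$) includes the decision version of (1) for polynomials that are quasi-concave on $P$.

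### Other complexity results

**Positive.** Here "polynomial" refers to fixed dimension and degree.

1. Khachiyan and Porkolab [13] test convex semi-algebraic sets for integer points in polynomial time. This covers $P\cap C$ for every $K$.
2. Diff($\mathbb Q$) is polynomial, since it suffices to examine the vertices and rays of the integer hull [3, 5]. Hildebrand and Göß [11] remove several convex sets from a rational polytope, under a condition on how their boundaries meet.
3. Quad($\mathbb Q$) is in NP, even in variable dimension [4]. It is polynomial by Ari and Hildebrand [2] for polytopes and by Wei [17] for polyhedra.
4. In fixed dimension, a strict quadratic inequality with coefficients in $K$ has a short integer solution in a *rational* polyhedron if it has one at all [1, Lemma 3.1].
5. A *bounded* $K$-polyhedron can be rounded to a rational one with the same integer points; see [1, Proposition 2.6]. Both problems are therefore polynomial for bounded $P$.

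**Negative.**

1. Integer programming is undecidable with a quartic objective [16], or with several quadratic constraints [12].
2. Hieronymi [9] showed that the first-order theory of $(\mathbb R,<,+,\mathbb Z)$ with scalar multiplication by $K$ is decidable exactly when $[K:\mathbb Q]\le2$. Hieronymi, Nguyen and Pak [10] obtain undecidability in higher degree with four alternating blocks of quantifiers.

The last two papers are the closest to ours and have the same threshold. Neither direction of our theorem is contained in them. Their lower bounds need universal quantifiers, since the existential fragment is decidable by [13]. Their decision procedures allow no nonlinear inequality.

## 2. Main Results

**Theorem 1 (Classification).** *Let $K\subset\mathbb R$ be a number field.*

1. *If $[K:\mathbb Q]\le2$, then Diff($K$) and Quad($K$) are decidable, with the dimension part of the input.*
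2. *If $[K:\mathbb Q]\ge3$, then both are undecidable in some fixed dimension depending on $K$.*

The table shows the situation for possibly unbounded polyhedra in large fixed dimension. New entries are bold.

| $[K:\mathbb Q]$ | $P\cap C$ | $P\setminus C$ | quadratic objective |
|---|---|---|---|
| $1$ | polynomial | polynomial | polynomial |
| $2$ | polynomial | **decidable** | **decidable** |
| $\ge3$ | polynomial | **undecidable** | **undecidable** |

The lower bound already holds for homogeneous objectives.

**Theorem 2 (Homogeneous, Unbounded).** *Let $K\subset\mathbb R$ be a number field of degree at least three, and let $S\subseteq\mathbb N$ be recursively enumerable. There are $n$, a $K$-polyhedron $P\subseteq\mathbb R^n$, polynomials $f_1,f_2$ and rationals $\omega_1,\omega_2$ such that*

$$S=\{x_1:\ x\in P\cap\mathbb Z^n,\ f_i(x)\le\omega_i\}\qquad(i=1,2),$$

*where*

1. *$f_1$ is a product of linear forms with coefficients in $K$, each nonnegative on $P$;*
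2. *$f_2$ is a quadratic form with integer coefficients.*

Theorem 2 implies Theorem 1(2). Fix a nonrecursive $S$ and take the polyhedra $P_t=P\cap\{x_1=t\}$, $t\in\mathbb N$, as inputs. The set $C=\{x\in P:f_1(x)>\omega_1\}$ is convex, because the geometric mean is concave. For this one set $C$, testing $P_t\cap C$ is polynomial and testing $P_t\setminus C$ is undecidable. The form $f_2$ gives the claim for Quad($K$).

Compact representations, which the Pell example calls for, do not help here. Fix any always-halting algorithm that decodes strings into integer vectors. No computable function of $t$ bounds the shortest code of a solution for all $t\in S$, since otherwise trying all codes would decide $S$.

**Outline.** In the lower bound, the objective only forces certain algebraic integers to be units. Linear inequalities of constant precision then certify exact products of units (Section 3). Sums of a fixed number of units approximate every number in an interval (Section 4). Together these facts give exact squaring of integers (Section 5).

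In degree two, we show that a solution, if one exists, can be found among finitely many explicit families built from powers of one unit (Section 6).

## 3. Tools #1: Multiplying Units with Linear Inequalities

In Sections 3–5, write $K=\mathbb Q(\alpha)$, where $\alpha$ is an algebraic integer of degree $g\ge3$. The ring $\mathbb Z[\alpha]$ is dense in $\mathbb R$.

Let $L\subset\mathbb C$ be the normal closure of $K$, with ring of integers $\mathcal O$, norm $\mathrm N$ and trace $\mathrm{Tr}$. Put
$$G=\mathrm{Gal}(L/\mathbb Q),\qquad G_1=\mathrm{Gal}(L/K),\qquad k=|G_1|,\qquad D=|G|=gk.$$
Let $G_j=G_1\gamma_j$, $1\le j\le g$, be the cosets of $G_1$, with $\gamma_1$ the identity. Complex conjugation fixes $K$, so $\sigma$ and $\bar\sigma$ always lie in the same coset.

Choose a $K$-basis $\beta_1,\dots,\beta_k$ of $L$, scaled so that $|\sigma(\beta_i)|\le1$ for all $\sigma\in G_1$. For $c_i\in K$ set $\|\sum c_i\beta_i\|=\sum|c_i|$. The matrix $(\sigma(\beta_i))_{\sigma\in G_1,\,i}$ is invertible. Hence there is a positive integer $\kappa$ with

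$$\max_{\sigma\in G_1}|\sigma(w)|\ \le\ \|w\|\ \le\ \kappa\max_{\sigma\in G_1}|\sigma(w)|\qquad(w\in L).\tag{2}$$

For $w=\gamma_j(u)-a$ with $a\in K$, the maximum in (2) equals $\max_{\sigma\in G_j}|\sigma(u)-a|$.

We use variables ranging over $\mathbb Z$, $\mathbb Z[\alpha]$ and $\mathcal O$. Each stands for its integer coordinates in a fixed $\mathbb Z$-basis. Suppose that $w$ and $a$ are $\mathbb Q$-affine expressions in these variables, with values in $L$ and $K$ respectively. Then $\|w\|\le a$ is a system of $2^k$ linear inequalities with coefficients in $K$. All systems below therefore describe the integer points of $K$-polyhedra.

**Definition.** Let $0<\theta<1$ be rational. A *$\theta$-frame* is a tuple $(u;a_1,a_2,a_3)\in\mathcal O\times\mathbb Z[\alpha]^3$ such that, with $a_j=1$ for $j>3$,

$$a_1+a_2+a_3\ge1,\qquad \|\gamma_j(u)-a_j\|\le\theta a_j\quad(1\le j\le g).\tag{3}$$

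We call $a_1,a_2,a_3$ its *scalars*. It is a *unit frame* if $u$ is a unit of $\mathcal O$.

The inequalities (3) imply $a_j\ge0$, also at real points of the polyhedron they define. In a frame,

$$|\sigma(u)-a_j|\le\theta a_j\qquad(\sigma\in G_j).\tag{4}$$

Some $a_j$ is positive, so $u\ne0$, and then every $a_j$ is positive. Multiplying over $\sigma$ gives

$$(1-\theta)^g\,a_1a_2a_3\ \le\ |\mathrm N(u)|^{1/k}\ \le\ (1+\theta)^g\,a_1a_2a_3.\tag{5}$$

A *node* is a frame whose first scalar is constrained to equal $1$. Given three nodes
$$(u;1,a,a^-),\qquad(v;1,b,b^-),\qquad(w;1,c,c^-),$$
a *link* from $(u,v)$ to $w$ is a frame of the form $(z;a,b,c^-)$.

**Lemma 3 (Product Lemma).** *There is $\theta_0>0$, depending only on $K$, with the following property for $\theta\le\theta_0$. If three nodes and a link as above are unit $\theta$-frames, then $w=uv$.*

*Proof.* By (5), each of $aa^-$, $bb^-$, $cc^-$ and $abc^-$ equals $1+O(\theta)$, with constants depending only on $g$. Hence
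$$\frac{ab}{c}=\frac{abc^-}{cc^-}=1+O(\theta),\qquad \frac{a^-b^-}{c^-}=\frac{(aa^-)(bb^-)}{abc^-}=1+O(\theta).$$
By (4), $\sigma(uv/w)=1+O(\theta)$ for every $\sigma\in G$. For small $\theta$, all conjugates of the algebraic integer $uv/w-1$ have modulus less than one. Its norm is then zero, so $uv=w$. ∎

We decrease $\theta_0$ so that also

$$(1+\theta_0)(1-\theta_0)^{-g}\le2.\tag{6}$$

## 4. Tools #2: Sums of Units Fill an Interval

We now construct enough units for which nodes and links exist. Consider the real vector space
$$E=\Big\{z\in\mathbb C^G:\ z_{\bar\sigma}=\overline{z_\sigma},\ \sum_\sigma z_\sigma=0\Big\}$$
with the maximum norm $|\cdot|$. A *logarithm* of a unit $u$ is a vector $\lambda\in E$ with $\exp(\lambda_\sigma)=\sigma(u)$ for all $\sigma$. Let $\Lambda$ be the group of all logarithms of units.

By Dirichlet's unit theorem, $\Lambda$ is a lattice of full rank in $E$. If $L$ is totally real, it is the logarithmic lattice of the totally positive units. If $L$ is totally complex, the multiples of $2\pi i$ supply the imaginary directions.

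For $s,t\in\mathbb R$, let $e(s,t)\in E$ have entries $s$ on $G_1$, $t$ on $G_2$, $-s-t$ on $G_3$, and $0$ elsewhere.

**Definition.** A pair $(u,s)$ consisting of a unit and a real number is *$\rho$-good* if $u$ has a logarithm $\lambda$, and there is $\mu\in\Lambda$, with
$$|\lambda-e(0,s)|<\rho,\qquad|\mu-e(s,0)|<\rho.$$

If $(u,s)$ is $\rho_1$-good and $(v,t)$ is $\rho_2$-good, then $(uv,s+t)$ is $(\rho_1+\rho_2)$-good.

Given $\theta$, choose $\eta\in(0,1)$ with $\kappa(\exp(2\eta)-1)\le\theta$. For each real $s$, fix a positive $\langle s\rangle\in\mathbb Z[\alpha]$ with $|\log\langle s\rangle-s|\le\eta$, taking $\langle0\rangle=1$.

**Lemma 4 (Nodes and Links).** *If $(u,s)$ is $\eta/2$-good, then $(u;1,\langle s\rangle,\langle-s\rangle)$ is a unit $\theta$-frame, and hence a node. If $(u,s)$, $(v,t)$ and $(uv,s+t)$ are $\eta/2$-good, their nodes have a link that is a unit $\theta$-frame.*

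*Proof.* Suppose a unit $z$ has a logarithm within $\eta$ of $e(s,t)$. We claim that $(z;\langle s\rangle,\langle t\rangle,\langle-s-t\rangle)$ is a frame.

Write $a_j$ for its scalars. For $\sigma\in G_j$, the ratio $\sigma(z)/a_j$ is the exponential of a number of modulus at most $2\eta$. The norm inequalities in (3) follow from (2) and the choice of $\eta$. By the AM–GM inequality, $a_1+a_2+a_3\ge3\exp(-\eta)>1$. This proves the claim.

The first assertion is the claim for $e(0,s)$. For the second, $e(s,t)=e(s,0)+e(0,t)$ lies within $\eta$ of $\Lambda$, so a suitable $z$ exists. ∎

**Lemma 5 (Density Lemma).** *Let $\rho>0$.*

1. *There are $\rho$-good pairs $(u,s)$ with $s$ arbitrarily large.*
2. *There is a positive integer $M$ such that, for every $\xi\in K\cap[0,1]$ and $\delta>0$, some $\rho$-good pairs $(u_1,s_1),\dots,(u_{2k},s_{2k})$ satisfy*
$$\Big\|M\sum_{i=1}^{2k}(-1)^iu_i-\xi\Big\|<\delta.$$

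*Proof.* (1) The group $(E/\Lambda)^2$ is compact. By the pigeonhole principle, the positive integer multiples of $(e(0,1),e(1,0))$ return to each neighborhood of zero infinitely often.

(2) We first find a curve that can be approximated by good units. Consider the subgroup
$$\Gamma=\{(\lambda-e(0,s),\ \mu-e(s,0)):\ \lambda,\mu\in\Lambda,\ s\in\mathbb R\}\subseteq E^2.$$
An element of $\Gamma$ of norm less than $\rho$ yields a $\rho$-good pair $(u,s)$. Since $e(0,s)$ vanishes on $G_1$, exponentiating the $G_1$-entries of its first component gives $(\sigma(u))_{\sigma\in G_1}$.

A closed subgroup of a finite-dimensional real vector space coincides with a linear subspace near zero. Hence there is $r\in(0,\rho)$ such that $\mathbb Ry\subseteq\overline\Gamma$ whenever $y\in\Gamma$ and $|y|<r$.

By (1), choose such a $y$ from an $r$-good pair $(u_0,s_0)$ with $s_0>r$. Then $|\sigma(u_0)|>1$ on $G_2$, so $u_0\ne1$. Let $Y=(Y_\sigma)_{\sigma\in G_1}$ consist of the $G_1$-entries of the first component of $y$. Since $\exp(Y_\sigma)=\sigma(u_0)\ne1$, every $Y_\sigma$ is nonzero.

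For $|t|<1$, the point $ty$ lies in $\overline\Gamma$ and has norm less than $\rho$. Therefore
$$\varphi(t)=(\exp(tY_\sigma))_{\sigma\in G_1}$$
is a limit of vectors $(\sigma(u))_{\sigma\in G_1}$ coming from $\rho$-good pairs.

Next we add points of this curve. Let $W$ be the real span of the tangent vectors $\varphi'(t)$, $|t|<1$. It lies in $\{z\in\mathbb C^{G_1}:z_{\bar\sigma}=\overline{z_\sigma}\}$, so $\dim W\le k$. Differentiating at zero shows that $W$ contains the entrywise powers $Y,Y^2,Y^3,\dots$. The polynomial $\prod_{\sigma\in G_1}(X-Y_\sigma)$ has real coefficients and a nonzero constant term, and it vanishes at every entry of $Y$. Thus $W$ contains the all-ones vector $\mathbf 1$.

Choose $t_1,\dots,t_k\in(-1,1)$ such that the vectors $\varphi'(t_i)$ span $W$. The map
$$(-1,1)^k\to W,\qquad(\tau_1,\dots,\tau_k)\mapsto\sum_{i=1}^k\big(\varphi(\tau_i)-\varphi(t_i)\big)$$
has surjective differential at $(t_1,\dots,t_k)$. Its image therefore contains a neighborhood of zero in $W$. In particular, it contains $[0,1/M]\cdot\mathbf 1$ for some positive integer $M$.

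Write $(\xi/M)\mathbf 1$ as such a sum and approximate its $2k$ terms by good units. Since $G_1$ fixes $\xi$, the assertion follows from (2). ∎

## 5. Field Degree at Least Three

**Lemma 6 (Squaring Lemma).** *For each rational $\theta\in(0,\theta_0]$ there is a linear system over $K$ in integers $x,y$, auxiliary integers and $\theta$-frames, with these properties.*

1. *The number of frames depends only on $K$.*
2. *If all frames of a solution are unit frames, then $y=x^2$.*
3. *Every pair $(x,x^2)\in\mathbb Z^2$ extends to a solution in which all frames are unit frames.*

*Proof.* Take $\eta$ as in Section 4, put $\rho=\eta/(4g)$, and let $M$ be given by Lemma 5.

Introduce nodes $u_i$ and $u_{ij}$ for $1\le i,j\le2k$, and nodes $v_1,\dots,v_{2g}$. Add a link from $(u_i,u_j)$ to $u_{ij}$ for all $i,j$, and from $(v_1,v_l)$ to $v_{l+1}$ for $1\le l<2g$. These are all the frames, so property 1 holds.

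Let $R$ be the second scalar of $v_1$, and let $\delta$ be the third scalar of $v_{2g}$. With new integers $p,y_1,y_0$, put
$$\xi=x\alpha+p,\qquad\zeta=y\alpha^2+y_1\alpha+y_0.$$
Let $B\ge1$ bound the moduli of the conjugates of $\alpha$. Fix an integer $R_0\ge4$ with $R_0^2>8\cdot4^g(7B^2)^{g-1}$. The remaining constraints are

$$0\le\xi\le1,\qquad R\ge R_0,\qquad|x|,|y|,|p|,|y_1|,|y_0|\le R,\tag{7}$$

$$\Big\|M\sum_i(-1)^iu_i-\xi\Big\|\le\delta,\qquad\Big\|M^2\sum_{i,j}(-1)^{i+j}u_{ij}-\zeta\Big\|\le\delta.\tag{8}$$

*Property 2.* Lemma 3 gives $u_{ij}=u_iu_j$ and $v_{2g}=v_1^{2g}$. For $\sigma\in G_3$, inequalities (4)–(6) give $|\sigma(v_1)|\le2/R$. Hence
$$\delta\le\frac{|\sigma(v_{2g})|}{1-\theta}\le2(2/R)^{2g}\le1.$$
Put $w=M\sum(-1)^iu_i$. By (2) and (8), $|w-\xi|\le\delta$ and $|w^2-\zeta|\le\delta$. Consequently
$$|\xi^2-\zeta|\le\delta(2+\delta)+\delta\le8(2/R)^{2g}.$$
By (7), every conjugate of the algebraic integer $\xi^2-\zeta\in K$ has modulus at most $7B^2R^2$. Its norm from $K$ to $\mathbb Q$ therefore has modulus at most
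$$8\cdot4^g(7B^2)^{g-1}R^{-2}<1.$$
Thus $\zeta=\xi^2$. Since $1,\alpha,\alpha^2$ are linearly independent over $\mathbb Q$, comparing coefficients of $\alpha^2$ gives $y=x^2$.

*Property 3.* Set $p=-\lfloor x\alpha\rfloor$, $y_1=2xp$ and $y_0=p^2$. Then $0\le\xi\le1$ and $\zeta=\xi^2$.

By Lemma 5(1), choose a $\rho$-good pair $(v_1,s)$ with $R=\langle s\rangle$ large enough for (7). The pairs $(v_1^l,ls)$, $1\le l\le2g$, are $\eta/2$-good. Lemma 4 supplies their nodes and links. This fixes $\delta>0$.

By Lemma 5(2), choose $\rho$-good pairs $(u_i,s_i)$ making $\|w-\xi\|$ as small as we wish. By (2), $\|w^2-\xi^2\|$ then also becomes as small as we wish. So (8) holds with $u_{ij}=u_iu_j$. The pairs $(u_{ij},s_i+s_j)$ are $2\rho$-good, and Lemma 4 supplies the remaining nodes and links. ∎

**Proof of Theorem 2.** By the Davis–Putnam–Robinson–Matiyasevich theorem [16], $S$ is the projection to the first coordinate of the nonnegative integer zeros of an integer polynomial. Introduce variables for intermediate results, and use $2ab=(a+b)^2-a^2-b^2$. This gives a system of rational linear constraints and equations $x_j=x_i^2$ whose integer solutions project onto $S$. We may assume that there is at least one such equation.

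Replace each of these equations by a fresh copy of the system in Lemma 6. Call the resulting frames *main frames*. Their number $m$ does not depend on $\theta$.

Fix a rational $\omega_1\in(1,2^{1/k})$. Choose a rational $\theta\le\theta_0$ so small that, with $\theta^*=3\kappa\theta$,

$$(1-\theta)^{-gm}<\omega_1<2^{1/k}(1+\theta)^{-gm},\qquad1-2(\theta^*)^2>2^{-1/D}.\tag{9}$$

For each main frame $(u;a_1,a_2,a_3)$, add a *partner* $\theta^*$-frame $(u^*;a_1^*,a_2^*,a_3^*)$ in new variables. All these constraints together define $P$.

If $u$ is a unit, its partner can be chosen with $u^*=u^{-1}$. Indeed, (4) and (6) give $|\sigma(u^{-1})-1/a_j|\le2\theta/a_j$ for $\sigma\in G_j$. By (5), (6) and AM–GM, $1/a_1+1/a_2+1/a_3>1$. By (2), any $a_j^*\in\mathbb Z[\alpha]$ sufficiently close to $1/a_j$ will do.

Lemma 6 now gives two facts.

- If all main frames at $x\in P\cap\mathbb Z^n$ are unit frames, then $x_1\in S$.
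- Every element of $S$ is the first coordinate of such a point, with $u^*=u^{-1}$ throughout.

It remains to detect units with each objective.

*The product.* Define
$$f_1=\prod_{\text{main frames}}a_1a_2a_3.$$
Each factor is a linear form over $K$ that is nonnegative on $P$. If all main frames are unit frames, (5) gives $f_1\le(1-\theta)^{-gm}<\omega_1$. Otherwise some $|\mathrm N(u)|$ is at least $2$ and all are at least $1$. Then (5) gives $f_1\ge2^{1/k}(1+\theta)^{-gm}>\omega_1$.

*The quadratic form.* Define
$$f_2=\sum_{\text{main frames}}\mathrm{Tr}(uu^*),\qquad\omega_2=mD.$$
This is a quadratic form with integer coefficients. By (4), every $\sigma(uu^*)$ has argument at most $2\arcsin\theta^*$ in absolute value. Taking real parts and using AM–GM and (9), we get
$$\mathrm{Tr}(uu^*)\ \ge\ \big(1-2(\theta^*)^2\big)\sum_\sigma|\sigma(uu^*)|\ >\ D\left(\frac{|\mathrm N(uu^*)|}{2}\right)^{1/D}.$$
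Since $uu^*\ne0$ and $2^{-1/D}>1-1/D$, the integer $\mathrm{Tr}(uu^*)$ is at least $D$. It exceeds $D$ if $u$ is not a unit. Hence $f_2\le\omega_2$ forces all main frames to be unit frames. Conversely, $f_2=\omega_2$ when $u^*=u^{-1}$ throughout. ∎

**Remark.** If $K$ is totally real, one can replace $f_1$ by $\prod\mathrm N(u)$, taken over the main frames, with threshold $1$. This polynomial has integer coefficients. Its factors $\sigma(u)$ are real linear forms that are nonnegative on $P$, so it is again homogeneous and quasi-concave on $P$.

## 6. Field Degree Two

We prove Theorem 1(1). It suffices to treat $K=\mathbb Q(\sqrt d)$ with $d>1$ squarefree. In this section a prime denotes conjugation, applied entrywise to vectors and to the coefficients of linear forms, and $|\cdot|$ is the maximum norm. Fix $\varepsilon\in\mathbb Z[\sqrt d]$ with $\varepsilon>1$ and $\varepsilon\varepsilon'=1$.

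We use the following result of Gallego-Hernández and Mansutti [7]. For powers of two it goes back to van den Dries [6].

**Theorem 7 (Powers of One Number [7]).** *Fix a real algebraic number $\varepsilon>1$. The existential theory of the ordered field of real numbers, with a predicate for $\varepsilon^{\mathbb Z}$, is decidable.*

### Rigid points

Let $f\in\mathbb Z[x]$ have degree at most two and Hessian $H$. Put $Q(h)=\frac12h^THh$.

**Definition.** A point $x\in P\cap\mathbb Z^n$ is *rigid* for $(P,f)$ if every nonzero $h\in\mathbb Z^n$ with $x\pm h\in P$ satisfies
$$Q(h)>0\qquad\text{and}\qquad|\nabla f(x)^Th|\le Q(h).$$

For $f=0$, this says that $x$ is not the midpoint of two other integer points of $P$, as in Hayes and Larman [8]. The gradient inequality is the one used by Lokshtanov [15].

An unbounded problem need not have a rigid solution, so we add two variables. Define the $K$-polyhedron
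$$P^+=\{(x,p,q):\ x\in P,\ |x|\le p+q\sqrt d,\ p+q\sqrt d\ge1,\ p-q\sqrt d\ge0\}.$$
We regard $f$ as a function on $P^+$ that ignores $p$ and $q$.

**Lemma 8 (Rigid Solutions).**

1. *If $C$ is convex and $(P\setminus C)\cap\mathbb Z^n\ne\emptyset$, then some rigid point $(x,p,q)$ for $(P^+,0)$ has $x\notin C$.*
2. *If $f\le\omega$ at some point of $P\cap\mathbb Z^n$, then $f\le\omega$ at some rigid point for $(P^+,f)$.*

*Proof.* Let $x^0$ be a solution. Choose a power $\tau=p+q\sqrt d$ of $\varepsilon$ with $\tau\ge\max(1,|x^0|)$. The finite set $Z=\{x\in P\cap\mathbb Z^n:|x|\le\tau\}$ contains $x^0$.

Suppose that $x\in Z$ and that $(x,p,q)\pm(h,h_1,h_2)\in P^+$ for an integer vector $(h,h_1,h_2)$. Then $\beta=h_1+h_2\sqrt d$ satisfies $|\beta|\le\tau-1$ and $|\beta'|\le1/\tau$. The integer $\beta\beta'$ must be zero. So $h_1=h_2=0$ and $x\pm h\in Z$.

For (1), some vertex $x$ of $\mathrm{conv}(Z)$ lies outside $C$, and a vertex is not a midpoint.

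For (2), let $x$ be the lexicographically smallest minimizer of $f$ on $Z$. If $h\ne0$ and $x\pm h\in Z$, then both numbers $Q(h)\pm\nabla f(x)^Th$ are nonnegative, and at least one is positive. ∎

### The structure of rigid points

Let $P=\{x:\ell_i(x)\le b_i,\ 1\le i\le m\}$ be any $K$-polyhedron, scaled to have coefficients in $\mathbb Z[\sqrt d]$. For $x\in P\cap\mathbb Z^n$, put $s_i=b_i-\ell_i(x)$. The *scales* of $x$ are the numbers $\max(s_i,1/s_i)$ with $s_i>0$.

**Lemma 9 (Gap Lemma).** *From $P$ and $f$ one can compute positive integers $N,c$ with the following property. Let $x$ be rigid, let $1\le T\le U$, and suppose no scale of $x$ lies strictly between $T$ and $U$. Then some $y\in N^{-1}\mathbb Z[\sqrt d]^n$ satisfies*
$$|x-y|\le cT,\qquad|y'|\le c/U.$$

*Proof.* All constants in $O(\cdot)$ below are computable from $P$ and $f$, and are independent of $x,T,U$.

For each partition $\{1,\dots,m\}=I_0\cup I_1\cup I_2$, define the $K$-subspaces
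$$\begin{aligned}
V&=\{a\in K^n:\ \ell_i(a)=0\ (i\in I_0\cup I_1),\ \ \ell_i'(a)=0\ (i\in I_0)\},\\
V_0&=\{a\in V:\ v^THa=0\text{ for all }v\in V\},\\
V_1&=\{a\in V_0:\ (v')^THa=0\text{ for all }v\in V_0\}.
\end{aligned}$$
Compute bases of all these spaces, consisting of vectors in $\mathbb Z[\sqrt d]^n$. Let $c_0\ge1$ bound $|\ell_i(a)|+|\ell_i(a')|$ over all rows $i$ and all these basis vectors $a$.

**Case 1: $U\le\varepsilon^2c_0^2T$.** Choose $\tau\in\varepsilon^{\mathbb Z}$ with $\tau\le U<\varepsilon\tau$. The pairs $(\beta,\beta')$, $\beta\in\mathbb Z[\sqrt d]$, form a lattice in $\mathbb R^2$. Hence there is $a\in\mathbb Z[\sqrt d]^n$ with $|a-x/\tau|=O(1)$ and $|a'|=O(1)$. The vector $y=\tau a$ has $|x-y|=O(T)$ and $|y'|=O(1/U)$.

**Case 2: $U>\varepsilon^2c_0^2T$.** Use the partition
$$I_0=\{i:s_i\le1/U\},\qquad I_1=\{i:1/T\le s_i\le T\},\qquad I_2=\{i:s_i\ge U\}.$$
Let $\tau$ be the least power of $\varepsilon$ that is at least $c_0T$. Then $\tau=O(T)$ and $\varepsilon\tau\le U/c_0$. For a basis vector $a$ of $V$, $V_0$ or $V_1$, and for $t\in\{\tau,\varepsilon\tau\}$, put
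$$h_t=ta+t^{-1}a'\in\mathbb Z^n.$$
We have $\ell_i(h_t)=0$ on $I_0$, $|\ell_i(h_t)|\le c_0/t\le s_i$ on $I_1$, and $|\ell_i(h_t)|\le c_0t\le s_i$ on $I_2$. Thus $x\pm h_t\in P$. Since $H$ is rational, rigidity gives

$$\big|t\,\nabla f(x)^Ta+t^{-1}\nabla f(x)^Ta'\big|\ \le\ Q(h_t)=t^2Q(a)+a^THa'+t^{-2}Q(a)'.\tag{10}$$

This also holds if $h_t=0$.

If $a$ were a basis vector of $V_1$, both values $Q(h_t)$ would vanish, while at least one $h_t$ is nonzero. This contradicts rigidity, so $V_1=\{0\}$.

Put $X=\tau\nabla f(x)^Ta$ and $Y=\tau^{-1}\nabla f(x)^Ta'$. The two inequalities (10) bound $|X+Y|$ and $|\varepsilon X+\varepsilon^{-1}Y|$, and hence bound $|X|$ and $|Y|$. Their right sides are $O(\tau^2)$ for $a\in V$. They are $O(1)$ for $a\in V_0$, where $Q(a)=0$. Since $\nabla f(x)=Hx+\nabla f(0)$, we obtain

$$\begin{aligned}a^THx&=O(T)&&\text{for basis vectors $a$ of }V,\\ (a')^THx&=O(T)&&\text{for basis vectors $a$ of }V_0.\end{aligned}\tag{11}$$

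Consider the linear forms in (11), together with $\ell_i$ for $i\in I_0\cup I_1$ and $\ell_i'$ for $i\in I_0$. Their common kernel in $K^n$ is $V_1=\{0\}$. So $x$ is recovered from their values by a computable matrix over $K$ that depends only on the partition. All these values are $O(T)$, except possibly $\ell_i'(x)=b_i'-s_i'$ for $i\in I_0$. Therefore
$$x=y+O(T),\qquad y=\sum_{i\in I_0}s_i'\,w_i,$$
where the vectors $w_i\in K^n$ depend only on the partition.

Finally, $y'=\sum_{i\in I_0}s_iw_i'=O(1/U)$. Take $N$ to be a common denominator of the $w_i$ over all partitions with $V_1=\{0\}$. ∎

**Theorem 10 (Rigid Points Are Sparse).** *From $P$ and $f$ one can compute $N$ and a finite set $F\subset N^{-1}\mathbb Z[\sqrt d]^n$ such that every rigid point has the form*

$$x=a_0+\sum_{j=1}^m\big(\varepsilon^{k_j}a_j+\varepsilon^{-k_j}a_j'\big),\qquad a_j\in F,\quad k_j\in\mathbb Z.\tag{12}$$

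*Proof.* Take $N,c$ from Lemma 9. Let $F$ be the finite set of $a\in N^{-1}\mathbb Z[\sqrt d]^n$ with $|a|,|a'|\le2c\varepsilon$.

List the scales of $x$ as $T_1\le\dots\le T_r$, where $r\le m$, and put $T_0=1$. For $0\le j<r$, Lemma 9 gives $y_j$ with
$$|x-y_j|\le cT_j,\qquad|y_j'|\le c/T_{j+1}.$$
Apply the lemma once more with $T=T_r$ and very large $U$. The resulting vector $y_r$ is bounded independently of $U$, its conjugate tends to zero, and the norms of its entries lie in $N^{-2}\mathbb Z$. So $y_r=0$ for large $U$.

For $1\le j\le r$, the vector $z_j=y_{j-1}-y_j$ satisfies $|z_j|\le2cT_j$ and $|z_j'|\le2c/T_j$. Choose $k_j$ with $\varepsilon^{k_j}\le T_j<\varepsilon^{k_j+1}$. Then $a_j=\varepsilon^{-k_j}z_j$ lies in $F$.

The vector $a_0=x-y_0-y_0'$ lies in $N^{-1}\mathbb Z^n$ and has norm at most $2c$, so it also lies in $F$. Since $y_0=\sum_jz_j$, we obtain (12) by setting $a_j=0$ for $j>r$. ∎

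### The decision procedure

**Proof of Theorem 1(1).** Apply Theorem 10 to $P^+$. Use $f=0$ for Diff($K$), and the given $f$ for Quad($K$). Compute $l\ge1$ with $\varepsilon^l\equiv1$ modulo $N\mathbb Z[\sqrt d]$.

For each choice of $a_0,\dots,a_m\in F$ and $k_1,\dots,k_m\in\{0,\dots,l-1\}$, consider the family
$$X(t)=a_0+\sum_{j=1}^m\big(\varepsilon^{k_j}t_j^{\,l}a_j+\varepsilon^{-k_j}t_j^{-l}a_j'\big),\qquad t\in(\varepsilon^{\mathbb Z})^m.$$
By the choice of $l$, the difference $X(t)-X(1,\dots,1)$ is always an integer vector. Discard the families for which $X(1,\dots,1)$ is not integral. The finitely many remaining families consist of integer points and contain every rigid point.

For each remaining family, ask whether some $X(t)=(x,p,q)$ lies in $P^+$ and satisfies $x\notin C$, or $f(x)\le\omega$, respectively. This is an existential sentence about real numbers and $\varepsilon^{\mathbb Z}$, so Theorem 7 decides it. A positive answer gives a solution of the original problem. By Lemma 8, if the original problem has a solution, then some answer is positive. ∎

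## 7. Open Questions

1. What is the least dimension in which undecidability occurs? Our construction uses many variables and says nothing about the plane. There, Diff($\mathbb Q(\sqrt[3]2)$) already includes the question whether $0<y(x-\sqrt[3]2\,y)<c$ has a solution in positive integers, for a given rational $c$.
2. What is the complexity of the two problems over a real quadratic field? We prove only decidability. The example in Section 1 shows that an efficient algorithm could not always write solutions in binary.
3. Is the decision version of (1) decidable for cubic objectives over real quadratic fields?

## References

[1] C. Ari, A. Del Pia, R. Hildebrand. Cubic integer programming: unboundedness and the size of optimal solutions. arXiv:2612.15838, 2026.

[2] C. Ari, R. Hildebrand. Bounded integer quadratic programming through parallelepiped covers and discrete convic optimization. arXiv:2609.17889, 2026.

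[3] W. Cook, M. Hartmann, R. Kannan, C. McDiarmid. On integer points in polyhedra. *Combinatorica* 12, 1992.

[4] A. Del Pia, S. S. Dey, M. Molinaro. Mixed-integer quadratic programming is in NP. *Math. Program.* 162, 2017.

[5] A. Del Pia, R. Hildebrand, R. Weismantel, K. Zemmer. Minimizing cubic and homogeneous polynomials over integers in the plane. *Math. Oper. Res.* 41, 511–530, 2016. Presented in R. Hildebrand's talk *Convex Set Operators and Polynomial Integer Minimization in Fixed Dimension*.

[6] L. van den Dries. The field of reals with a predicate for the powers of two. *Manuscripta Math.* 54, 1985.

[7] J. Gallego-Hernández, A. Mansutti. On the existential theory of the reals enriched with integer powers of a computable number. *STACS*, 2025.

[8] A. C. Hayes, D. G. Larman. The vertices of the knapsack polytope. *Discrete Appl. Math.* 6, 1983.

[9] P. Hieronymi. When is scalar multiplication decidable? *Ann. Pure Appl. Logic* 170, 2019.

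[10] P. Hieronymi, D. Nguyen, I. Pak. Presburger arithmetic with algebraic scalar multiplications. *Log. Methods Comput. Sci.* 17, 2021.

[11] R. Hildebrand, A. Göß. Complexity of integer programming in reverse convex sets via boundary hyperplane cover. arXiv:2409.05308.

[12] R. G. Jeroslow. There cannot be any algorithm for integer programming with quadratic constraints. *Oper. Res.* 21, 1973.

[13] L. Khachiyan, L. Porkolab. Integer optimization on convex semialgebraic sets. *Discrete Comput. Geom.* 23, 2000.

[14] J. C. Lagarias. On the computational complexity of determining the solvability or unsolvability of the equation $X^2-DY^2=-1$. *Trans. Amer. Math. Soc.* 260, 1980.

[15] D. Lokshtanov. Parameterized integer quadratic programming: variables and coefficients. arXiv:1511.00310.

[16] Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[17] L. Wei. Integer quadratic programming in fixed dimension is polynomial-time solvable. Preprint, 2026. The result is restated as Proposition 20 of arXiv:2611.14837.
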